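\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ts}[1]{\llbracket #1\rrbracket}
\newcommand{\U}{\blacksquare}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\con}{\mathsf{con}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Pred}{\mathsf{Pred}}
\newcommand{\Start}{\mathsf{Start}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Cell}{\mathsf{Cell}}
\newcommand{\Try}{\mathsf{Try}}
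\newcommand{\Old}{\mathsf{Old}}
\newcommand{\New}{\mathsf{New}}
\newcommand{\Back}{\mathsf{Back}}

\title{Decidable Reasoning with Rigid Roles and the Universal Modality Requires Local Tabularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rigid roles and global axioms make many modal description logics undecidable. We ask which modal logics, normal or not, can avoid this. The setting is \ALC{} with modalised concepts and the universal modality, interpreted on constant domain neighbourhood models. First, we show that a single rigid role makes satisfiability undecidable on every class of frames whose propositional logic is not locally tabular. If that logic is normal, a global TBox can replace the universal modality. We then prove a converse for $L$-models, in which all instances of the theorems of $L$ are true, although the frame need not validate $L$. Satisfiability in $L$-models is decidable if and only if $L$ is decidable and locally tabular. It is then hard for deterministic time $f_L(\mathrm{poly})$, where $f_L(k)$ is the size of the free $L$-algebra on $k$ generators, and it is complete for this class whenever the free algebras can be computed within such a bound.
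\end{abstract}

\section{Introduction}

Modal description logics describe how the properties of objects vary with time, knowledge, action or obligation. In most applications some relations should not vary at all. An agent may be unsure whether a component is faulty while knowing which device it belongs to. Such relations are represented by \emph{rigid roles}. An ontology also needs \emph{global} axioms, which hold at every world.

Under the relational semantics, the two features are hard to reconcile. Together they lead to undecidability over $\mathbf{K}$~\cite{Marx}, over linear time~\cite{LWZ}, and over many other classes of frames~\cite{GKWZ}; see~\cite{Gabelaia} for related results on products of transitive logics. Decidability can be regained by giving up global axioms, as for $\mathbf{K}$~\cite{WZ}, or modalised concepts, as for linear time~\cite{BGL}. The best known case in which nothing has to be given up is that of a single $\mathbf{S5}$ modality~\cite{WZ,ALT}. These results concern particular logics or families of frames. They do not say which property of a modal logic is responsible for undecidability.

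One candidate is normality. Without the normal modal principles, propositional reasoning often becomes easier~\cite{Vardi}. Dalmonte, Mazzullo and Ozaki~\cite{DMO} combined \ALC{} with the non-normal systems $\mathbf{E}$, $\mathbf{M}$, $\mathbf{C}$ and $\mathbf{N}$, interpreted on neighbourhood frames, and gave decision procedures on varying domains. This was later extended to 39 systems~\cite{DMOT}. Neither work has rigid roles. The first lists constant domains, and further modal logics suited to knowledge representation, among its open directions.

In this paper, we study rigid roles over all classical modal logics with finitely many boxes, on constant domains. The relevant property turns out to be \emph{local tabularity}: for each $k$, the number $f_L(k)$ of non-equivalent formulas of $L$ in $k$ variables is finite. For \ALC{} with modalised concepts, rigid roles and the universal modality, we prove the following.
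\begin{itemize}
\item Satisfiability is undecidable on \emph{every} class of neighbourhood frames whose logic is not locally tabular (Theorem~\ref{thm:undec}). One role and finite domains suffice. A global TBox can replace the universal modality if the logic is normal, so in particular for all classes of relational frames. The same holds if the iterates of some substitution are pairwise non-equivalent, which covers the usual non-normal systems.
\item Call a model an \emph{$L$-model} if all instances of the theorems of $L$ are true in it. Satisfiability in $L$-models is decidable \emph{if and only if} $L$ is decidable and locally tabular (Theorem~\ref{thm:main}).
\item For locally tabular $L$, satisfiability is hard for deterministic time $f_L(\mathrm{poly})$, both in $L$-models and on the frames for $L$. For $L$-models this is tight, provided that the free algebras of $L$ can be computed within such a bound (Theorems~\ref{thm:hard} and~\ref{thm:main}).
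\end{itemize}
The use of $L$-models in the converse is essential. The logic of the difference operator is decidable and locally tabular, but satisfiability on its frames is undecidable~\cite{HK}.

The lower bounds cannot rely on the shape of a frame, since the frames are arbitrary. They use only the fact that drives the modal tableau rule of~\cite{DMO}: a box depends on nothing but the truth set of its argument, whichever object that set belongs to. An object can therefore store sets of worlds, a rigid role can pass them on, and a TBox can run a recursive program on them. We make such a program count by enumerating a finitely generated algebra. This step adapts Urzyczyn's natural chain construction from the theory of program schemes~\cite{Urz}; see also~\cite[Chapter~13]{HKT}. The upper bound uses quasimodels and runs in the tradition of~\cite{WZ,GKWZ,ALT}, with finite algebras in place of sets of types.

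\section{Preliminaries}

We introduce the description logic language and its semantics, and then the notions that we need from propositional modal logic.

\paragraph{Syntax}
Fix $I=\{1,\dots,n\}$, with $n\geq0$, and countably infinite sets of concept names and role names. Some role names, at least one, are designated as \emph{rigid}. A \emph{role} is a role name or the \emph{universal role} $u$. \emph{Concepts} and \emph{formulas} are given by
\begin{align*}
C&::=A\mid\top\mid\neg C\mid C\sqcap C\mid\exists r.C\mid\Box_iC\mid\U C,\\
\varphi&::=C\sqsubseteq C\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_i\varphi\mid\U\varphi,
\end{align*}
where $A$ is a concept name, $r$ is a role, $i\in I$, and $\U$ is the \emph{universal modality}. We use the usual abbreviations. Formulas are regarded as concepts, by reading $C\sqsubseteq D$ as $\neg\exists u.(C\sqcap\neg D)$ and $\wedge$ as $\sqcap$.

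A \emph{knowledge base} (KB) is a pair $(\mathcal T,C)$, where the \emph{global TBox} $\mathcal T$ is a finite set of concept inclusions. It stands for the formula $\U\bigwedge\mathcal T\wedge\neg(C\sqsubseteq\bot)$. It is \emph{plain} if $\U$ occurs neither in $\mathcal T$ nor in $C$. Thus, satisfiability of plain KBs is concept satisfiability under global TBoxes.

\paragraph{Semantics}
A \emph{frame} is a pair $\F=(\W,\{\N_i\}_{i\in I})$, with $\W\neq\emptyset$ and $\N_i\colon\W\to2^{2^{\W}}$. For $X\subseteq\W$, let $\Box_iX=\{w\mid X\in\N_i(w)\}$, and let $\U X$ be $\W$ if $X=\W$ and $\emptyset$ otherwise. In a \emph{relational} frame, $\N_i(w)$ consists of the sets containing all $i$-successors of $w$.

A \emph{model} based on $\F$ has a non-empty domain $\Delta$ and, for each $w\in\W$, an \ALC{} interpretation $\mathcal I_w$ on $\Delta$. We require that $u^{\mathcal I_w}=\Delta\times\Delta$, and that $r^{\mathcal I_w}$ does not depend on $w$ if $r$ is rigid. The \emph{truth sets} at $d\in\Delta$ are defined by
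\begin{gather*}
\ts{A}_d=\{w\mid d\in A^{\mathcal I_w}\},\qquad
\ts{\Box_iC}_d=\Box_i\ts{C}_d,\qquad
\ts{\U C}_d=\U\ts{C}_d,\\
\ts{\exists r.C}_d=\{w\mid (d,e)\in r^{\mathcal I_w}\text{ and }w\in\ts{C}_e,\text{ for some }e\},
\end{gather*}
and by the Boolean operations of $2^{\W}$ for $\top,\neg,\sqcap$. A concept is \emph{satisfied} in the model if one of its truth sets is non-empty.

\paragraph{Logics and algebras}
To keep them apart from the formulas above, we call propositional modal formulas \emph{terms}. They are built from variables by $\top,\neg,\wedge,\Box_i,\U$. A \emph{logic} is a consistent set $L$ of $\U$-free terms that contains the tautologies and is closed under modus ponens, substitution, and the rules $s\leftrightarrow t\,/\,\Box_is\leftrightarrow\Box_it$. These are the classical modal logics of~\cite{Chellas}. A logic is \emph{normal} if it contains $\Box_i\top$ and $\Box_i(p\wedge q)\leftrightarrow\Box_ip\wedge\Box_iq$, for all $i\in I$.

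An \emph{algebra} is a Boolean algebra with arbitrary unary operations $\Box_i$. It is an \emph{$L$-algebra} if all members of $L$ always evaluate to $1$ in it. The $\U$-free terms in $k$ variables, modulo equivalence in $L$, form the \emph{free} $L$-algebra $\mathfrak F_L(k)$, whose size is denoted by $f_L(k)$. The logic $L$ is \emph{locally tabular} if every $f_L(k)$ is finite; see~\cite{SS} for background. We have
\begin{equation}\label{eq:square}
f_L(0)\geq2\qquad\text{and}\qquad f_L(k+1)\geq f_L(k)^2,
\end{equation}
since, for a fresh variable $p$, both $s$ and $t$ can be recovered from $(p\wedge s)\vee(\neg p\wedge t)$ by substitution.

A \emph{general frame} is a pair $(\F,\A)$, where $\A$ is a subalgebra of $2^{\W}$. A frame $\F$ is identified with $(\F,2^{\W})$, and is an \emph{$L$-frame} if $2^{\W}$ is an $L$-algebra. For a non-empty class $\Cl$ of general frames, $\Log\Cl$ is the logic consisting of the $\U$-free terms valid in their algebras.

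Every non-trivial algebra is isomorphic to the algebra of a general frame. Take its ultrafilters as worlds, represent $X$ by $\widehat X=\{w\mid X\in w\}$, and set $\N_i(w)=\{\widehat X\mid\Box_iX\in w\}$. For a finite algebra this gives a frame. It follows that every logic $L$ is the logic of the class $\mathcal G_L$ of general frames whose algebras are $L$-algebras.

\paragraph{Classes of models}
A model is an \emph{$L$-model} if, for every $d\in\Delta$, the algebra $\{\ts C_d\mid C\text{ a concept}\}$ is an $L$-algebra. Equivalently, substituting concepts for the variables in a member of $L$ always gives a concept that is true of every object at every world. Every model based on an $L$-frame is an $L$-model, but in general the converse fails; cf.~\cite[Proposition~2]{DMOT}.

A model is \emph{finitely based} on $(\F,\A)$ if its frame is $\F$, its domain is finite, no role depends on the world, and the truth sets of concept names are in $\A$. All its truth sets are then in $\A$. Hence, a model finitely based on a member of $\mathcal G_L$ is an $L$-model.

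A class $\Cl$ of general frames is \emph{essentially undecidable} if no decidable set of KBs contains all those satisfied in a model finitely based on a member of $\Cl$ and excludes all those that have no model at all. Satisfiability is then undecidable in every class of models that includes the models finitely based on members of $\Cl$. Essential undecidability \emph{for plain KBs} is defined in the same way.

\section{Lower Bounds for Reasoning with Rigid Roles}

In this section, we first translate programs into KBs. We then show that any program able to count yields a simulation of Turing machines, and we construct two such programs. All KBs in this section use a single role, which is a rigid role name.

\begin{definition}[Programs]
A \emph{program} is a finite set of \emph{clauses}
\[
P(x_1,\dots,x_m)\leftarrow\Gamma,\ Q_1(\bar t_1),\dots,Q_l(\bar t_l).
\]
The \emph{head} $P(x_1,\dots,x_m)$ has distinct variables, the arguments of the \emph{premises} $Q_j(\bar t_j)$ are terms, and $\Gamma$ is a finite set of \emph{conditions} of the form $s=t$ or $o\in t$. Variables that are not in the head may occur on the right.

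Let $\F$ be a frame with a distinguished world $o$. An \emph{instance} of a clause assigns subsets of $\W$ to its variables so that its conditions hold. A \emph{fact} has the form $P(\bar X)$, for a tuple $\bar X$ of subsets of $\W$. A \emph{derivation} is a possibly infinite tree of facts, in which each node and its children are the head and the premises of an instance. A fact is \emph{derivable} if it is the root of a derivation. It is \emph{finitely derivable in $\A$} if the derivation can be chosen finite, with all variables assigned members of $\A$.
\end{definition}

Infinite derivations have to be admitted because a TBox cannot make a role well-founded.

\begin{lemma}[Simulation]\label{lem:sim}
From a program with a nullary predicate $\Start$, one can compute in polynomial time a KB $\mathcal K$, which is plain if the program is $\U$-free, such that:
\begin{enumerate}
\item if $\mathcal K$ is satisfied in a model based on $\F$, then $\Start$ is derivable in $\F$, for some $o$;
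\item if $(\F,\A)$ is a general frame and $\Start$ is finitely derivable in $\A$, for some $o$, then $\mathcal K$ is satisfied in a model finitely based on $(\F,\A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the variables of each clause as $x_1,x_2,\dots$, beginning with those of the head in their order. Take concept names $O,A_1,A_2,\dots$, and let $t^\dagger$ be the concept obtained from a term $t$ by replacing each $x_m$ with $A_m$.

Let $r$ be a rigid role name, and set
\[
D_0=\forall r.\bot,\qquad D_{j+1}=\exists r.\top\sqcap\forall r.D_j,\qquad B_j=\exists r.D_0\sqcap\exists r.D_j\quad(j\geq1).
\]
The $D_j$ are pairwise disjoint, and every truth set of a $B_j$ is $\emptyset$ or $\W$. We choose distinct concepts among the $B_j$ as \emph{labels}: $H_c$ for each clause $c$, and $J_j$ for each premise position $j$. Let $H_Q$ be the disjunction of the $H_c$ such that $c$ has head predicate $Q$.

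The KB is $(\mathcal T,\,O\sqcap H_{\Start})$. The TBox $\mathcal T$ contains $O\sqsubseteq\forall r.O$ and, for each clause $c$,
\begin{align}
H_c&\sqsubseteq(s\leftrightarrow t)^\dagger&&\text{for each condition }s=t,\label{ax:eq}\\
H_c\sqcap O&\sqsubseteq t^\dagger&&\text{for each condition }o\in t,\label{ax:test}\\
H_c&\sqsubseteq\exists r.(J_j\sqcap H_{Q_j})&&\text{for each premise }Q_j(\bar t_j).\label{ax:call}
\end{align}
Moreover, if $t$ is the $m$-th argument of the $j$-th premise of $c$, it contains
\begin{equation}\label{ax:pass}
H_c\sqcap t^\dagger\sqsubseteq\forall r.(\neg J_j\sqcup A_m),\qquad
H_c\sqcap\neg t^\dagger\sqsubseteq\forall r.(\neg J_j\sqcup\neg A_m).
\end{equation}

\emph{Point 1.} Choose $o$ and $d_0$ with $o\in\ts{O\sqcap H_{\Start}}_{d_0}$. Consider any $d$ and $c$ with $o\in\ts{O\sqcap H_c}_d$. Then $\ts{H_c}_d=\W$. The assignment $x_m\mapsto\ts{A_m}_d$ gives every term $t$ the value $\ts{t^\dagger}_d$, so it is an instance of $c$ by \eqref{ax:eq} and~\eqref{ax:test}.

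For the $j$-th premise, \eqref{ax:call} and $O\sqsubseteq\forall r.O$ provide an $r$-successor $e$ of $d$ and a clause $c'$ with head predicate $Q_j$ such that $o\in\ts{O\sqcap J_j\sqcap H_{c'}}_e$. By rigidity, $e$ is an $r$-successor of $d$ satisfying $J_j$ at every world. Hence, by~\eqref{ax:pass}, the head of the instance of $c'$ at $e$ is the $j$-th premise of the instance at $d$. Repeating this from $d_0$ gives a derivation of $\Start$.

\emph{Point 2.} Take the nodes of the derivation as objects, with $r$ as the child relation. Each node is to carry the label of its clause and, unless it is the root, the label of its position. Attach to it a fresh successor without successors and, for each label $B_j$ that it is to carry, a fresh $r$-path whose first object satisfies $D_j$.

A node of the derivation now has successors in two different $D_j$, so it belongs to none of them. Consequently, the nodes carry exactly the intended labels. The fresh objects have at most one successor, so they carry no label.

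At each node, let the truth set of $A_m$ be the value of $x_m$ in its instance. At all objects, let the truth set of $O$ be the intersection of the values of the terms $t$ in the conditions $o\in t$ used in the derivation. This set is in $\A$ and contains $o$. All other truth sets of concept names, and all other role names, are empty. The resulting model satisfies $\mathcal K$.
\end{proof}

From now on, all predicates except $\Start$ have additional arguments $g_1,\dots,g_k$, the \emph{parameters}. Each clause passes them unchanged to its premises, and we omit them from the notation.

\begin{definition}[Counters]
A \emph{counter} is a program with predicates $\Zero(x)$, $\Succ(x,y)$ and $\Pred(x,y)$, where $x,y$ are tuples of a fixed length, that has the following property. For \emph{every} frame, every world $o$ and all values of the parameters, there is a partial function $\val$ from tuples of sets to $\mathbb N$ such that:
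\begin{itemize}
\item if $\Zero(X)$ is derivable, then $\val X=0$;
\item if $\val X=j$ and $\Succ(X,Y)$ is derivable, then $\val Y=j+1$;
\item if $\val X=j$ and $\Pred(X,Y)$ is derivable, then $j>0$ and $\val Y=j-1$.
\end{itemize}
It \emph{reaches} $N$ in $(\F,\A)$ if, for some $o$ and some parameters in $\A$, there are tuples $X_0,\dots,X_N$ such that $\Zero(X_0)$ and all $\Succ(X_j,X_{j+1})$ and $\Pred(X_{j+1},X_j)$, with $j<N$, are finitely derivable in $\A$.
\end{definition}

A \emph{machine} is a deterministic Turing machine that starts on a blank one-way infinite tape and can halt only on the first cell, after erasing it. As usual, we describe it by an alphabet $\Sigma$, containing symbols $\mathsf{init},\mathsf{blank},\mathsf{acc},\mathsf{rej}$, and a local rule $\delta$, both of polynomial size. The content $\kappa_j(l)$ of cell $l$ at time $j$ is given by $\kappa_0(0)=\mathsf{init}$, by $\kappa_0(l)=\mathsf{blank}$ for $l>0$, and by
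\[
\kappa_{j+1}(l)=\delta(\kappa_j(l-1),\kappa_j(l),\kappa_j(l+1)),
\]
where $\kappa_j(-1)=\#\notin\Sigma$. The machine accepts or rejects at the first time $T$ at which $\kappa_T(0)$ is $\mathsf{acc}$ or $\mathsf{rej}$.

\begin{lemma}\label{lem:machine}
From a counter and a machine, one can compute in polynomial time a KB $\mathcal K$, which is plain if the counter is $\U$-free, such that:
\begin{enumerate}
\item if the machine rejects, then $\mathcal K$ has no model;
\item if it accepts at time $T$ and the counter reaches $T$ in $(\F,\A)$, then $\mathcal K$ is satisfied in a model finitely based on $(\F,\A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We add the following clauses to the counter, with fresh predicates and for all $a,b,c\in\Sigma$, and apply Lemma~\ref{lem:sim}.
\begin{align*}
\Start&\leftarrow\Zero(x),\Run(x)\\
\Run(x)&\leftarrow\Zero(y),\Cell_{\mathsf{acc}}(x,y)\\
\Run(x)&\leftarrow\Zero(y),\Cell_a(x,y),\Succ(x,x'),\Run(x')\qquad(a\neq\mathsf{acc},\mathsf{rej})\\
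\Cell_{\mathsf{init}}(x,y)&\leftarrow\Zero(x),\Zero(y)\\
\Cell_{\mathsf{blank}}(x,y)&\leftarrow\Zero(x),\Pred(y,y')\\
\Cell_{\delta(\#,b,c)}(x,y)&\leftarrow\Pred(x,x'),\Zero(y),\Succ(y,y''),\Cell_b(x',y),\Cell_c(x',y'')\\
\Cell_{\delta(a,b,c)}(x,y)&\leftarrow\Pred(x,x'),\Pred(y,y'),\Succ(y,y''),\\
&\qquad\Cell_a(x',y'),\Cell_b(x',y),\Cell_c(x',y'')
\end{align*}

\emph{Point 1.} Suppose that the machine rejects at time $T$ and that $\Start$ is derivable. The first step of the derivation fixes the parameters, and with them a function $\val$. If $\val X=j$, $\val Y=l$, and $\Cell_a(X,Y)$ is derivable, then $a=\kappa_j(l)$. This follows by induction on $j$. Indeed, the four $\Cell$ clauses apply only when, respectively, $j=l=0$, $j=0<l$, $l=0<j$, and $j,l>0$, and their $\Cell$ premises concern the appropriate cells at time $j-1$.

Now let $\Run(X)$ be derivable, with $\val X=j\leq T$. Since $\kappa_j(0)\neq\mathsf{acc}$, the second $\Run$ clause is used. Thus $j<T$, and some $\Run(X')$ with $\val X'=j+1$ is derivable. Starting from $j=0$, we reach a contradiction at $j=T$.

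\emph{Point 2.} Take $X_0,\dots,X_T$ as in the definition of reaching $T$. By induction on $j$, the fact $\Cell_{\kappa_j(l)}(X_j,X_l)$ is finitely derivable in $\A$ whenever $j+l\leq T$. Hence so are $\Run(X_T),\dots,\Run(X_0)$ and $\Start$.
\end{proof}

Our main counter numbers the elements of the algebra generated by the parameters. Given a term $\tau(p)$ in one variable, we write $s\approx t$ for the condition $o\in\tau(s\leftrightarrow t)$, and $s\not\approx t$ for the condition $o\in\neg\tau(s\leftrightarrow t)$. In a frame with a distinguished world, $\approx$ also denotes the corresponding relation on sets of worlds. For $\tau=\U p$, it is equality.

\begin{lemma}[Counting by generation]\label{lem:chain}
Given $k$ and $\tau$, one can compute, in time polynomial in $k$ and the length of $\tau$, a counter with the following property. If, for some $o$, the relation $\approx$ is a congruence of $\A$, and $\A/{\approx}$ has a $k$-generated subalgebra with more than $N$ elements, then the counter reaches $N$ in $(\F,\A)$. The counter is $\U$-free if $\tau$ is.
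\end{lemma}

\begin{proof}
Let $h_1(v,v'),\dots,h_q(v,v')$ list the terms $g_1,\dots,g_k$, $\neg v$, $v\wedge v'$, $\Box_1v,\dots,\Box_nv$. The program consists of the following clauses, for $1\leq c\leq q$.
\begin{align*}
\Zero(x)&\leftarrow x=\bot,\ x\approx x\\
\Succ(x,z)&\leftarrow\Try_1(\bot,\bot,x,z)\\[3pt]
\Try_c(v,v',x,z)&\leftarrow z=h_c(v,v'),\ \New(z,\bot,x)\\
\Try_c(v,v',x,z)&\leftarrow\Old(h_c(v,v'),\bot,x),\ \Try_{c+1}(v,v',x,z)\\
\Try_{q+1}(v,v',x,z)&\leftarrow v'\not\approx x,\ \Succ(v',y),\ \Try_1(v,y,x,z)\\
\Try_{q+1}(v,v',x,z)&\leftarrow v'=x,\ v\not\approx x,\ \Succ(v,y),\ \Try_1(y,\bot,x,z)\\[3pt]
\Old(z,y,x)&\leftarrow z\approx y\\
\Old(z,y,x)&\leftarrow y\not\approx x,\ \Succ(y,y'),\ \Old(z,y',x)\\
\New(z,y,x)&\leftarrow z\not\approx y,\ y=x\\
\New(z,y,x)&\leftarrow z\not\approx y,\ y\not\approx x,\ \Succ(y,y'),\ \New(z,y',x)\\[3pt]
\Pred(x,z)&\leftarrow x\not\approx\bot,\ \Back(\bot,x,z)\\
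\Back(y,x,z)&\leftarrow z=y,\ \Succ(y,x)\\
\Back(y,x,z)&\leftarrow y'\not\approx x,\ \Succ(y,y'),\ \Back(y',x,z)
\end{align*}

Fix an arbitrary frame, a world $o$, and values of the parameters. If $o\notin\tau(\W)$, then no $\Zero$ fact is derivable, and we let $\val$ be nowhere defined. Otherwise, $\approx$ is reflexive and symmetric. Nothing else about $\approx$ is needed to show that the program is a counter.

We define a finite or infinite sequence of sets, starting with $S_0=\emptyset$. Given $S_0,\dots,S_m$, call a triple $(a,b,c)$, with $0\leq a,b\leq m$ and $1\leq c\leq q$, \emph{productive} if $h_c(S_a,S_b)\not\approx S_l$ for all $l\leq m$. Let $S_{m+1}=h_c(S_a,S_b)$ for the lexicographically first productive triple. If there is none, the sequence ends. By construction,
\begin{equation}\label{eq:distinct}
S_a\approx S_b\quad\text{iff}\quad S_a=S_b\quad\text{iff}\quad a=b.
\end{equation}
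We set $\val S_m=m$, and leave $\val$ undefined elsewhere.

\begin{claim}\label{cla:succ}
Let $S_m$ be defined. Then $\Succ(S_m,Z)$ is derivable iff $S_{m+1}$ is defined and equals $Z$. In that case, it is finitely derivable in the algebra generated by the parameters.
\end{claim}

\begin{proof}[Proof of Claim]
We use induction on $m$. In the clauses for $\Try$, $\Old$ and $\New$, every $\Succ$ premise comes with the condition that its first argument is $\not\approx x$. Suppose that $x$ has value $S_m$ and that this argument has value $S_l$, with $l\leq m$. By~\eqref{eq:distinct}, the condition holds iff $l<m$. In that case, by the inductive hypothesis, the premise is derivable iff its second argument is $S_{l+1}$.

A downward induction on $l=m,\dots,0$ now gives, for every set $Z$:
\begin{itemize}
\item $\Old(Z,S_l,S_m)$ is derivable iff $Z\approx S_j$ for some $j$ with $l\leq j\leq m$;
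\item $\New(Z,S_l,S_m)$ is derivable iff there is no such $j$.
\end{itemize}

Consider next $\Try_c(S_a,S_b,S_m,Z)$, with $a,b\leq m$. If $(a,b,c)$ is productive, then only the first $\Try$ clause can be used, and the fact is derivable iff $Z=h_c(S_a,S_b)$. If $(a,b,c)=(m,m,q+1)$, then no clause applies. In every other case, the fact is derivable iff the corresponding fact for the lexicographic successor of $(a,b,c)$ in $\{0,\dots,m\}^2\times\{1,\dots,q+1\}$ is derivable. Starting from $(0,0,1)$, we obtain the equivalence in the claim.

These inductions are on indices, so they apply to infinite derivations as well. The derivation of $\Succ(S_m,S_{m+1})$ that they construct is finite. It assigns to variables only the parameters and sets of the form $S_a$ or $h_c(S_a,S_b)$.
\end{proof}

Let $l<m$. By Claim~\ref{cla:succ} and~\eqref{eq:distinct}, the first clause for $\Back(S_l,S_m,Z)$ can be used only if $l+1=m$. The second can be used only if $l+1<m$, and it leads to $\Back(S_{l+1},S_m,Z)$. Hence $\Pred(S_m,Z)$ is derivable iff $m>0$ and $Z=S_{m-1}$, and it is then finitely derivable in the algebra generated by the parameters. Finally, $\Zero(X)$ is derivable iff $X=S_0$. So the program is a counter.

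Now suppose that $\approx$ is a congruence of $\A$. Let the parameters represent the generators of a subalgebra of $\A/{\approx}$ with more than $N$ elements. If the sequence ends at $S_m$, then the classes of $S_0,\dots,S_m$ include the generators and are closed under all operations, so $m\geq N$. Thus $S_0,\dots,S_N$ are defined, and the counter reaches $N$.
\end{proof}

The second counter needs no equality test. A \emph{substitution} is a tuple $\sigma$ of $m$ $\U$-free terms in the variables $p_1,\dots,p_m$. It acts on $m$-tuples of sets of worlds. We call it \emph{aperiodic in $L$} if no two of its iterates $\sigma^0,\sigma^1,\dots$ are componentwise equivalent in $L$. A logic with an aperiodic substitution is not locally tabular.

\begin{lemma}[Counting by iteration]\label{lem:iter}
If $\Log\Cl$ has an aperiodic substitution, then there is a $\U$-free counter that reaches every $N$ in some member of $\Cl$.
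\end{lemma}

\begin{proof}
Let $\sigma$ be aperiodic, of length $m$. For a pair $x=(x',x'')$ of $m$-tuples, let
\[
\gamma(x)=(\sigma(x'),\sigma(x'')),\qquad \eta(x)=\textstyle\bigvee_{a\leq m}\neg(x'_a\leftrightarrow x''_a).
\]
Take the clauses
\[
\Zero(x)\leftarrow o\in\eta(x),\qquad
\Pred(x,y)\leftarrow o\in\neg\eta(x),\ y=\gamma(x),\qquad
\Succ(x,y)\leftarrow\Pred(y,x).
\]
They form a counter, where $\val X$ is the least $j$, if any, with $o\in\eta(\gamma^j(X))$. If $X$ is a tuple over $\A$ with $\val X\geq N$, then its iterates under $\gamma$ show that the counter reaches $N$ in $(\F,\A)$.

Suppose that, for all $(\F,\A)\in\Cl$ and all $o$, every defined value of a tuple over $\A$ is below $N$. Fix $(\F,\A)\in\Cl$, a world $o$, and $Y\in\A^m$. Let $b_j\in\{0,1\}^m$ record which components of $\sigma^j(Y)$ contain $o$, and put $R=2^{mN}$. By the pigeonhole principle, there are $j<j'\leq R$ with $b_{j+l}=b_{j'+l}$ for all $l<N$.

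The pair $(\sigma^j(Y),\sigma^{j'}(Y))$ then has no value below $N$, and so has no value at all. This means that $b_{j+l}=b_{j'+l}$ for every $l$, whence $b_R=b_{R+R!}$. Since $(\F,\A)$, $o$ and $Y$ were arbitrary, $\sigma^R$ and $\sigma^{R+R!}$ are equivalent in $\Log\Cl$, a contradiction.
\end{proof}

We can now prove the two lower bounds. Let $\beta(p)=p\wedge\bigwedge_{i\in I}\Box_ip$. A normal logic is \emph{pretransitive} if $\beta^m$ and $\beta^{m+1}$ are equivalent in it, for some $m$.

\begin{theorem}[Undecidability]\label{thm:undec}
Let $\Cl$ be a class of frames, or of general frames, such that $L=\Log\Cl$ is not locally tabular. Then $\Cl$ is essentially undecidable. If $L$ is normal or has an aperiodic substitution, then $\Cl$ is essentially undecidable for plain KBs.
\end{theorem}

\begin{proof}
No decidable set contains all accepting machines and no rejecting one. By Lemma~\ref{lem:machine}, it therefore suffices to find a counter that reaches every $N$ in some member of $\Cl$. For the second statement, the counter must be $\U$-free.

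We use an observation of Mal'cev~\cite{Malcev}. If $L$ is the logic of a class of algebras, then, for some $k$, there is no finite bound on the size of their $k$-generated subalgebras. Otherwise, for each $k$ there would be only finitely many such subalgebras with named generators, up to isomorphism. A term in $k$ variables is determined up to equivalence by its values in them, so $L$ would be locally tabular.

The first statement follows from this observation, applied to the algebras of $\Cl$, and Lemma~\ref{lem:chain} with $\tau=\U p$. If $L$ has an aperiodic substitution, then Lemma~\ref{lem:iter} gives the second statement.

It remains to consider a normal $L$ without aperiodic substitutions. Two iterates of $\beta$ are then equivalent. As each iterate implies the preceding one, $\beta^m$ and $\beta^{m+1}$ are equivalent for some $m$. Put $\tau=\beta^m$, and let $(\F,\A)\in\Cl$. On $\A$, the operation $\tau$ preserves $\W$ and binary intersections, and
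\[
\tau(X)\subseteq X,\qquad\tau(X)=\tau(\beta(X))\subseteq\tau(\Box_iX).
\]
So, for each world $o$, the set $\{X\in\A\mid o\in\tau(X)\}$ is a filter closed under the $\Box_i$. Normality gives $\Box_i(X\leftrightarrow Y)\subseteq(\Box_iX\leftrightarrow\Box_iY)$. Hence the relation $\approx$ determined by $o$ is a congruence of $\A$.

If $X\neq Y$, then $X\not\approx Y$ for any $o$ in their symmetric difference. Thus every term refuted in $\A$ is refuted in some quotient $\A/{\approx}$, and $L$ is the logic of all these quotients. Mal'cev's observation and Lemma~\ref{lem:chain} give the required $\U$-free counter.
\end{proof}

For a locally tabular $L$, let $\textsc{Time}_L$ be the class of problems decidable in deterministic time $f_L(p(\ell))$, where $p$ is a polynomial and $\ell$ is the length of the input.

\begin{theorem}[Hardness]\label{thm:hard}
Let $L$ be locally tabular. KB satisfiability is $\textsc{Time}_L$-hard under polynomial-time reductions, both in $L$-models and in models based on $L$-frames.
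\end{theorem}

\begin{proof}
Fix a problem in $\textsc{Time}_L$. Given an input of length $\ell$, construct in polynomial time a machine that writes this input on its tape and decides it. Its running time $T$ is polynomial in $\ell+f_L(p(\ell))$. By~\eqref{eq:square}, we have $T<f_L(k)$, where $k$ is a suitable fixed polynomial in $\ell$.

The finite algebra $\mathfrak F_L(k)$ is the algebra of an $L$-frame. The counter of Lemma~\ref{lem:chain}, for $k$ and $\tau=\U p$, reaches $T$ in this frame. So the KB of Lemma~\ref{lem:machine} has a model based on an $L$-frame if the input is accepted, and no model otherwise.
\end{proof}

We close the section with three applications that do not involve $\U$. The first one concerns the formula language of~\cite{DMO}, extended only by a rigid role. It applies, for instance, to the topological interpretation of the box over the real line.

\begin{corollary}
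Let $\Cl$ be a class of frames whose logic is normal, pretransitive, and not locally tabular. Satisfiability of $\U$-free formulas with one rigid role, in models based on frames in $\Cl$, is undecidable.
\end{corollary}

\begin{proof}
Let $\beta^m$ and $\beta^{m+1}$ be equivalent. For a plain KB $(\mathcal T,C)$, let $\psi=\beta^m(\bigwedge\mathcal T)$ and $\varphi=\psi\wedge\neg(C\sqsubseteq\bot)$. Every model of the KB based on a frame in $\Cl$ satisfies $\varphi$.

Conversely, let $\varphi$ be satisfied in a model based on a frame in $\Cl$, and let $V$ be the truth set of $\psi$. Then $V\subseteq\Box_iV$, so $V\cap\Box_iX=V\cap\Box_i(X\cap V)$ by normality. Restrict the model to $V$, with neighbourhoods $\N_i(w)\cap2^V$. By induction, this intersects the truth sets of all $\U$-free concepts with $V$, and so it gives a model of the KB. A decision procedure for the formulas $\varphi$ would therefore contradict Theorem~\ref{thm:undec}.
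\end{proof}

A logic is \emph{non-iterative} if it is axiomatised by terms without nested boxes. A frame is \emph{degenerate} if, for all $i$ and $w$, whether $X\in\N_i(w)$ depends only on whether $w\in X$. When we exhibit a substitution below, we give its component for $p$, and it fixes all other variables.

\begin{corollary}
If a non-iterative logic $L$ has a non-degenerate frame, then the class of $L$-frames is essentially undecidable for plain KBs.
\end{corollary}

\begin{proof}
In a non-degenerate $L$-frame, there are $i$, $w$, and two sets that agree on $w$, exactly one of which is in $\N_i(w)$. Replacing one of them by their union, we obtain such sets $X\subseteq Y$.

We build a frame on $\mathbb Z\cup\{+,-\}$. For $j\in\mathbb Z$, let $\pi_j$ map $w$ to $j$, the set $Y\setminus X$ to $j-1$, the set $X\setminus\{w\}$ to $+$, and all other worlds to $-$. Let $\pi_+$ and $\pi_-$ be the constant maps to $+$ and $-$. For $l\in I$, put $\N'_l(v)=\{Z\mid\pi_v^{-1}(Z)\in\N_l(w)\}$. Since $\pi_v(w)=v$, a term without nested boxes is true at $v$ under an assignment iff it is true at $w$ under its preimage along $\pi_v$. So the new frame is an $L$-frame.

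For $\epsilon\in\{0,1\}$, let $E_\epsilon$ be the set of integers of parity $\epsilon$. Let $P_\epsilon$ be $\{+\}\cup E_\epsilon$ if $w\in X$, and $\{+\}$ otherwise. For $j\in E_\epsilon$ and $Z\subseteq\mathbb Z$, the preimage of $P_\epsilon\cup(Z\cap E_{1-\epsilon})$ along $\pi_j$ is $Y$ if $j-1\in Z$, and $X$ otherwise. Hence the term
\[
\textstyle\bigvee_{\epsilon}\Big(E_\epsilon\wedge\neg\big(\Box_i(P_\epsilon\vee(p\wedge E_{1-\epsilon}))\leftrightarrow\Box_iP_\epsilon\big)\Big)
\]
maps $Z$ to $Z+1$. With variables in place of the $E_\epsilon$ and $P_\epsilon$, this is an aperiodic substitution, and Theorem~\ref{thm:undec} applies.
\end{proof}

For $n=1$, consider the standard axioms
\begin{gather*}
\mathbf M\colon\Box(p\wedge q)\to\Box p,\qquad
\mathbf C\colon\Box p\wedge\Box q\to\Box(p\wedge q),\qquad
\mathbf N\colon\Box\top,\qquad
\mathbf P\colon\neg\Box\bot,\\
\mathbf D\colon\Box p\to\Diamond p,\quad
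\mathbf T\colon\Box p\to p,\quad
\mathbf B\colon p\to\Box\Diamond p,\quad
\mathbf 4\colon\Box p\to\Box\Box p,\quad
\mathbf 5\colon\Diamond p\to\Box\Diamond p.
\end{gather*}
The normal logics containing $\mathbf 5$, that is, the extensions of $\mathbf{K5}$, are locally tabular~\cite{NT}. Every other combination of these axioms falls under our result.

\begin{corollary}
Let $L$ be axiomatised by a set $\Gamma$ of these nine axioms. Unless $L$ contains $\mathbf{K5}$, the class of $L$-frames is essentially undecidable for plain KBs. In particular, this is so whenever $L$ is non-normal.
\end{corollary}

\begin{proof}
We give four frames whose logics have aperiodic substitutions.
\begin{enumerate}
\item The relational frame on $\mathbb Z$ with $|j-j'|\leq1$ validates all axioms except $\mathbf4$ and $\mathbf5$. We use $\Diamond p$.
\item The relational frame $(\mathbb Z,\leq)$ validates all axioms except $\mathbf B$ and $\mathbf5$. If $q$ denotes the even integers, then $\Diamond(p\wedge q)\wedge\Diamond(p\wedge\neg q)$ maps $(-\infty,j]$ to $(-\infty,j-1]$.
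\item Take worlds $a_j,b_j$, for $j\in\mathbb Z$. Let $\N(a_j)=\N(b_j)$ consist of the sets containing at least two of $a_j,b_j,a_{j-1}$.
\item On the same worlds, let $\N(a_j)=\N(b_j)$ consist of the sets that contain $a_j$ and $b_j$, and contain both or neither of $a_{j-1},b_{j-1}$.
\end{enumerate}
In the last two frames, $\Box X$ is always a union of pairs $\{a_j,b_j\}$, and $\Box$ fixes every such union. So they validate $\mathbf N,\mathbf P,\mathbf4,\mathbf5$. The third also validates $\mathbf M$ and $\mathbf D$. The fourth validates $\mathbf C$ and $\mathbf T$, and hence all axioms except $\mathbf M$. Let $q$ denote the set of all $b_j$. The term $\neg q\wedge\Box(p\vee q)$ maps $\{a_l\mid l\leq j\}$ to $\{a_l\mid l\leq j+1\}$ in the third frame, and $\{a_l\mid l\geq j\}$ to $\{a_l\mid l\geq j+1\}$ in the fourth.

If one of the four frames validates $\Gamma$, then Theorem~\ref{thm:undec} applies. Otherwise, $\Gamma$ contains $\mathbf M$ and meets each of $\{\mathbf4,\mathbf5\}$, $\{\mathbf B,\mathbf5\}$ and $\{\mathbf C,\mathbf T,\mathbf B\}$. We show that $L$ then contains $\mathbf{K5}$.

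If $\mathbf B\in L$, then $\mathbf M$ and $\mathbf B$ make $\Diamond$ left adjoint to $\Box$, so $L$ is normal. It contains $\mathbf5$, which follows from $\mathbf B$ and $\mathbf4$. If $\mathbf B\notin L$, then $\mathbf5\in\Gamma$, and $\mathbf T\notin\Gamma$ because $\mathbf T$ and $\mathbf5$ yield $\mathbf B$. Hence $\mathbf C\in\Gamma$. By $\mathbf M$ and $\mathbf5$, both $\Box\bot$ and its negation $\Diamond\top$ imply $\Box\top$. So $L$ is again normal.
\end{proof}

\section{Reasoning in Locally Tabular Logics}

In this section, we decide satisfiability in $L$-models for the full language. We fix a locally tabular logic $L$ and a concept $C_0$. Let $\con$ be the set of its subconcepts, and let $k=|\con|$. An object will be described by the algebra that the truth sets of these subconcepts generate.

A \emph{profile} $\theta$ consists of a non-trivial $L$-algebra $\A_\theta$ and a map $v_\theta\colon\con\to\A_\theta$, whose image generates $\A_\theta$, such that the following hold for the concepts in $\con$:
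\begin{itemize}
\item $v_\theta$ commutes with $\top,\neg,\sqcap$ and the $\Box_i$;
\item $v_\theta(\U C)$ is $1$ if $v_\theta(C)=1$, and $0$ otherwise;
\item $v_\theta(C)\leq v_\theta(\exists u.C)$.
\end{itemize}
We consider profiles up to isomorphism. Each is a quotient of $\mathfrak F_L(k)$. A congruence of this finite algebra is determined by the least element congruent to $1$, so there are at most $f_L(k)$ profiles.

The \emph{core} of $\theta$ is the subalgebra generated by the elements $v_\theta(\exists u.C)$. Two profiles have \emph{the same core} if an isomorphism of their cores respects these generators. The isomorphism is then unique, and we identify the cores along it. For an atom $a$ of $\A_\theta$, we denote by $\bar a$ the atom of the core above $a$.

Let $\theta,\theta'$ have the same core. For a role $r$, let $R_r(\theta,\theta')$ be the set of pairs $(a,b)$ of atoms of $\A_\theta$ and $\A_{\theta'}$ such that $\bar a=\bar b$ and
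\[
b\leq v_{\theta'}(C)\quad\text{implies}\quad a\leq v_\theta(\exists r.C),\qquad\text{for all }\exists r.C\in\con.
\]
For $r=u$, the displayed condition follows from $\bar a=\bar b$, by the last requirement on profiles.

Let $S$ be any relation between the atoms of $\A_\theta$ and those of $\A_{\theta'}$. For $X\in\A_\theta$ and $Y\in\A_{\theta'}$, we write $X\sim_SY$ if, for all $(a,b)\in S$, we have $a\leq X$ iff $b\leq Y$. We call $S$ \emph{extensional} if $X\sim_SY$ implies $\Box_iX\sim_S\Box_iY$ for all $i\in I$. We call it \emph{total} if every atom on either side occurs in it. A union of extensional relations is extensional, so every relation has a largest extensional subset.

We define $S_r(\theta,\theta')$ as follows.
\begin{itemize}
\item If $r$ is a role name that does not occur in $C_0$, it is empty.
\item If $r$ is a rigid role name occurring in $C_0$, it is the largest extensional subset of $R_r(\theta,\theta')$ when that subset is total, and it is empty otherwise.
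\item In the remaining cases, including $r=u$, it is $R_r(\theta,\theta')$.
\end{itemize}

\begin{definition}[Quasimodels]
A \emph{quasimodel} for $C_0$ is a set $Q$ of profiles with the same core such that:
\begin{enumerate}
\item[(Q1)] $v_\theta(C_0)\neq0$, for some $\theta\in Q$;
\item[(Q2)] for all $\theta\in Q$, $\exists r.C\in\con$, and atoms $a\leq v_\theta(\exists r.C)$, there are $\theta'\in Q$ and $(a,b)\in S_r(\theta,\theta')$ with $b\leq v_{\theta'}(C)$.
\end{enumerate}
\end{definition}

\begin{lemma}[Soundness]\label{lem:sound}
If $C_0$ has a quasimodel, then it is satisfied in an $L$-model.
\end{lemma}

\begin{proof}
Let $Q$ be a quasimodel. The domain $\Delta$ is a countable forest, in which every node $d$ is labelled by some $\theta_d\in Q$. We write $\A_d$ for $\A_{\theta_d}$. There are infinitely many roots with each label. For every rigid role name $r$ and every $\theta'\in Q$ with $S_r(\theta_d,\theta')\neq\emptyset$, the node $d$ has infinitely many \emph{$r$-children} labelled $\theta'$. An edge from $d$ to an $r$-child $e$ thus comes with the total and extensional relation $S_{de}=S_r(\theta_d,\theta_e)$. Its converse $S_{ed}$ is also total and extensional.

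A \emph{partial run} is a function $\rho$ on a non-empty set of nodes such that each $\rho(d)$ is an atom of $\A_d$, all these atoms lie below the same atom of the core, and $(\rho(d),\rho(e))\in S_{de}$ for all edges within its domain. A \emph{run} is a partial run that is defined on all of $\Delta$ and satisfies:
\begin{enumerate}
\item[(R1)] for every $\theta\in Q$ and every atom $b$ of $\A_\theta$ below that core atom, some root labelled $\theta$ has value $b$;
\item[(R2)] for every node $d$, rigid role name $r$, profile $\theta'\in Q$ and pair $(\rho(d),b)\in S_r(\theta_d,\theta')$, some $r$-child of $d$ labelled $\theta'$ has value $b$.
\end{enumerate}

\begin{claim}\label{cla:extend}
Every partial run whose domain is finite, and connected within each tree, extends to a run.
\end{claim}

\begin{proof}[Proof of Claim]
In each tree that meets the domain, use totality to extend the partial run from its topmost node up to the root. Then proceed level by level. Only finitely many nodes have prescribed values. So the finitely many requirements of (R1), and those of (R2) at each node, can be met by nodes without a value. The remaining roots receive any atom below the core atom, and the remaining children receive values by totality.
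\end{proof}

Let $\W$ be the set of all runs. For $X\in\A_d$, put $X^d=\{\rho\in\W\mid\rho(d)\leq X\}$. By Claim~\ref{cla:extend}, $\W$ is non-empty and $X\mapsto X^d$ is an injective Boolean homomorphism. Since all objects share the same neighbourhood functions, we need the following compatibility property.

\begin{claim}\label{cla:ext}
If $X^d=Y^e$, then $(\Box_iX)^d=(\Box_iY)^e$, for all $i\in I$.
\end{claim}

\begin{proof}[Proof of Claim]
Suppose first that $d$ and $e$ lie in different trees. By Claim~\ref{cla:extend}, every pair of atoms $(a,b)$ with $\bar a=\bar b$ is the pair of values of some run at $d$ and $e$. For all these pairs, $a\leq X$ iff $b\leq Y$. It follows that $X$ and $Y$ are one and the same element of the core. So are $\Box_iX$ and $\Box_iY$. An element of the core has the same image at every node, which gives the conclusion.

Within one tree, we use induction on the distance between $d$ and $e$. For $d=e$, the claim follows from injectivity. Otherwise, let $d'$ be the neighbour of $d$ on the path to $e$, and let $S=S_{dd'}$. Let $Z\in\A_{d'}$ be the join of the atoms $c$ such that $(a,c)\in S$ for some $a\leq X$. We show that $X\sim_SZ$.

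Take $(a',c)\in S$. If $a'\leq X$, then $c\leq Z$ by definition. If $c\leq Z$, choose $a\leq X$ with $(a,c)\in S$. By totality, there is a partial run on the path from $d'$ to $e$ that has value $c$ at $d'$. Let $b$ be its value at $e$. We can add either $a$ or $a'$ as the value at $d$, and both results extend to runs. As $X^d=Y^e$, the first run gives $b\leq Y$, and then the second gives $a'\leq X$.

Thus $X\sim_SZ$, and $\Box_iX\sim_S\Box_iZ$ by extensionality. It follows that $Z^{d'}=X^d=Y^e$ and $(\Box_iX)^d=(\Box_iZ)^{d'}$. The inductive hypothesis for $d'$ and $e$ completes the proof.
\end{proof}

We set
\[
\N_i(\rho)=\{X^d\mid d\in\Delta,\ X\in\A_d,\ \rho\in(\Box_iX)^d\}.
\]
By Claim~\ref{cla:ext}, $\Box_i(X^d)=(\Box_iX)^d$. So each map $X\mapsto X^d$ is an embedding of algebras.

Let $\ts A_d=(v_{\theta_d}(A))^d$ for the concept names in $\con$, and let all other concept names be empty. A rigid role name $r$ is interpreted as the $r$-child relation. For any other role name $r$, put
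\[
r^{\mathcal I_\rho}=\{(d,e)\mid(\rho(d),\rho(e))\in S_r(\theta_d,\theta_e)\}.
\]
For every role $r$, run $\rho$ and node $d$, we then have
\begin{equation}\label{eq:succ}
\{(\theta_e,\rho(e))\mid(d,e)\in r^{\mathcal I_\rho}\}
=\{(\theta',b)\mid\theta'\in Q,\ (\rho(d),b)\in S_r(\theta_d,\theta')\}.
\end{equation}
The inclusion from left to right holds by construction. The other one follows from (R2) for rigid role names, and from (R1) for the other roles, including $u$.

\begin{claim}\label{cla:truth}
For every concept $C$, there are elements $C_\theta\in\A_\theta$, for $\theta\in Q$, such that $\ts C_d=(C_{\theta_d})^d$ for all $d\in\Delta$. If $C\in\con$, then $C_\theta=v_\theta(C)$.
\end{claim}

\begin{proof}[Proof of Claim]
We use induction on $C$. For concept names, the claim holds by definition. For $\top,\neg,\sqcap,\Box_i$ and $\U$, it follows from the definition of profiles and the fact that $X\mapsto X^d$ is an embedding.

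Let $(\exists r.C)_\theta$ be the join of the atoms $a$ for which there are $\theta'\in Q$ and $(a,b)\in S_r(\theta,\theta')$ with $b\leq C_{\theta'}$. The required equation follows from~\eqref{eq:succ}. If $\exists r.C\in\con$, then this join is at most $v_\theta(\exists r.C)$ because $S_r\subseteq R_r$, and at least $v_\theta(\exists r.C)$ by~(Q2).
\end{proof}

By Claim~\ref{cla:truth}, the truth sets of \emph{all} concepts at $d$ lie in an isomorphic copy of the $L$-algebra $\A_d$. So we have constructed an $L$-model, and it satisfies $C_0$ by~(Q1).
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
If $C_0$ is satisfied in an $L$-model, then it has a quasimodel.
\end{lemma}

\begin{proof}
For each object $d$, the map $C\mapsto\ts C_d$ on $\con$, together with the algebra generated by its image, is a profile $\theta_d$. These profiles have the same core, because $\ts{\exists u.C}_d$ does not depend on $d$. Let $Q$ be the set of all of them. Condition (Q1) is immediate.

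For (Q2), let $a\subseteq\ts{\exists r.C}_d$ be an atom of $\A_{\theta_d}$, and choose $w\in a$. There is an object $e$ with $(d,e)\in r^{\mathcal I_w}$ and $w\in\ts C_e$. Let $b$ be the atom of $\A_{\theta_e}$ that contains $w$. Then $b\subseteq\ts C_e$, and evaluating at $w$ shows that $(a,b)\in R_r(\theta_d,\theta_e)$. This suffices unless $r$ is a rigid role name.

In that case, $(d,e)$ belongs to $r$ at every world. So the same argument shows that the relation $S$, consisting of all pairs of atoms $(a',b')$ with $a'\cap b'\neq\emptyset$, is contained in $R_r(\theta_d,\theta_e)$. It is total. It is also extensional, since $X\sim_SY$ iff $X=Y$ as sets of worlds. Hence $(a,b)\in S\subseteq S_r(\theta_d,\theta_e)$.
\end{proof}

\begin{lemma}\label{lem:algo}
Given the operation tables and the generators of $\mathfrak F_L(k)$, the existence of a quasimodel for $C_0$ can be decided in time polynomial in $f_L(k)$ and the length of $C_0$.
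\end{lemma}

\begin{proof}
We list the profiles by checking, for each non-zero $Z\in\mathfrak F_L(k)$, whether $X\wedge Z=Y\wedge Z$ defines a congruence whose quotient is a profile. We then group them by their cores.

To compute the largest extensional subset of a relation $S$, we repeat the following step until nothing changes: whenever $X\sim_SY$, delete the pairs that violate $\Box_iX\sim_S\Box_iY$. No pair of an extensional subset is ever deleted, and the final relation is extensional.

For each core, we start with all its profiles and repeatedly delete those that violate (Q2). This leaves the largest set satisfying (Q2), for which we check (Q1). There are at most $f_L(k)$ profiles, each of size at most $f_L(k)$, so all these steps take polynomial time.
\end{proof}

Together with the lower bounds of the previous section, these lemmas give the following characterisation.

\begin{theorem}\label{thm:main}
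Let $L$ be a logic.
\begin{enumerate}
\item Formula satisfiability in $L$-models, with rigid roles and the universal modality, is decidable iff $L$ is decidable and locally tabular.
\item If $L$ is normal, the same equivalence holds for satisfiability of plain KBs in $L$-models.
\item If $L$ is locally tabular and $\mathfrak F_L(k)$ can be computed in time $f_L(p(k))$, for a polynomial $p$, then the problem in Point~1 is $\textsc{Time}_L$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
If $L$ is decidable and locally tabular, then $\mathfrak F_L(k)$ can be computed by closing the variables and $\top$ under the operations, modulo equivalence in $L$. Decidability follows from Lemmas~\ref{lem:sound}--\ref{lem:algo}.

Conversely, a $\U$-free term $t$ belongs to $L$ iff the plain KB $(\emptyset,\neg t^\dagger)$ has no $L$-model, where $t^\dagger$ replaces variables by concept names. Indeed, if $t\notin L$, then an assignment refuting $t$ in a member of $\mathcal G_L$ gives a finitely based model with one object. So decidability of either problem implies decidability of $L$. Local tabularity follows from Theorem~\ref{thm:undec}, applied to $\mathcal G_L$.

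In Point~3, membership follows from Lemmas~\ref{lem:sound}--\ref{lem:algo} and~\eqref{eq:square}, and hardness is Theorem~\ref{thm:hard}.
\end{proof}

For $n=0$, the only modality is $\U$, every model is an $L$-model, and $f_L(k)=2^{2^k}$. We obtain $2\textsc{ExpTime}$-completeness, in agreement with the known bound for a single $\mathbf{S5}$ modality~\cite{ALT}. If an $\mathbf{S5}$ box is added to $\U$, then $f_L$ is triply exponential. Satisfiability is then $3\textsc{ExpTime}$-complete in $L$-models and $3\textsc{ExpTime}$-hard on $L$-frames.

Finally, the hypothesis of Theorem~\ref{thm:undec} cannot be weakened for classes of frames with a decidable logic.

\begin{corollary}
A class $\Cl$ of frames with a decidable logic is essentially undecidable iff its logic is not locally tabular.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:undec}. If $L=\Log\Cl$ is locally tabular, then the KBs that have an $L$-model form a decidable set. This set contains every KB satisfied in a model based on a frame in $\Cl$, and no KB without models.
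\end{proof}

\section{Discussion and Future Work}

We have shown that, with rigid roles and the universal modality, decidable reasoning on constant domains requires a locally tabular modal logic. Removing modal axioms can only increase $f_L$. Hence no weakening of a logic that fails local tabularity can restore decidability in this setting, even if normality is given up.

Two limits of the results lead to open problems. First, for arbitrary non-normal logics, our undecidability proof uses $\U$ to test whether two sets of worlds differ. We have removed $\U$ for normal logics and for logics with an aperiodic substitution. We do not know whether a global TBox suffices for every logic that is not locally tabular.

Second, the upper bound concerns $L$-models. On $L$-frames, the modal axioms also constrain combinations of truth sets that belong to different objects, and this can be a further source of undecidability. The logic of the difference operator is an example. Its product with $\mathbf K$ extended by the universal modality is undecidable~\cite{HK}, and that second component corresponds to one rigid role together with $u$. It remains to determine which locally tabular logics are decidable on their frames. The proof of Lemma~\ref{lem:sound} glues finite algebras along a tree, which suggests looking for a criterion in terms of amalgamation.

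It would also be useful to know how the boundary moves on varying domains, and for description logics weaker than \ALC{}, where the inclusions~\eqref{ax:pass} may not be available.

\end{document}
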